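# On the Capacity of Regular Channels with Block Memory and Feedback: The Logarithmic Cost of Learning the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a channel state stays fixed for $L$ slots, a transmitter with feedback can learn it while sending data. The capacity of such a channel is known in general only as an optimization over length-$L$ feedback policies. We evaluate it to second order for finite-alphabet channels with noiseless output feedback that are *regular*: positive, smoothly parametrized, identifiable, and with a locally fixed, linearly independent set of optimal inputs. With the state known at the receiver, the transmitter's ignorance costs $(\mathbb E\kappa+o(1))\log L$ nats per block. The single-letter coefficient $\kappa$ is determined by the Fisher information $J$ of the channel and the sensitivity of its optimal output law, whose Fisher information is $J_Q$. For square channels, $\kappa=\frac12\sum_i(\sqrt{\lambda_i}-1)_+^2$, where $\lambda_i$ are the eigenvalues of $J^{-1}J_Q$. If $J_Q\prec J$, the cost per block is bounded, even though the optimal input depends on a continuous unknown. Under a constant-rank condition, we also find the coefficient when neither terminal knows the state.

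## I. Introduction

Beam alignment is an instance of a general problem in joint communication and sensing (JCAS). The best input depends on a slowly varying state, and the transmitter must learn this state from the response to its own data. Kramer [2] expressed the capacity of such channels with in-block memory (iBM) as a maximum over code trees of depth $L$; see also [5]. Li and Caire [1] evaluated this expression for the noiseless binary beam-pointing (BBP) channel. Their optimal scheme estimates while it communicates, and it does not need to determine the state exactly. Sensing performance in binary and Gaussian beam-pointing models was studied in [3], [4].

Both features of [1] suggest a general question. In a noisy channel with a continuous state, how much capacity does learning cost? The natural guess comes from estimation theory. After $t$ slots the estimation error is of order $t^{-1/2}$. The resulting input mismatch costs order $1/t$, so the block loses a multiple of $\log L$ fixed by the Cramér–Rao bound. We show that this guess is wrong, sometimes even in its order.

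Lomnitz and Feder [6] showed that adapting the input law through feedback is asymptotically free to first order, in a much broader setting. Yavas and Tan [7] obtained logarithmic terms in achievability bounds for variable-length codes over an unknown channel whose optimal input is known. The term $\frac k2\log L$ for learning $k$ parameters is classical [8]. To our knowledge, the second-order term of the iBM feedback capacity has not been determined for the channels considered here.

*Contribution.* For regular channels (Definition 2), we find the exact coefficient of $(\log L)/L$ when the receiver has channel state information (CSIR). Under a constant-rank condition we also find it without CSIR. As in [1], the task is to make the *output* look ideal. Estimation errors do no harm if they cannot be predicted from the outputs, and our scheme uses a generally inefficient estimator with this property. The converse identifies the one obstruction: the output histogram is itself an estimator, so it must obey the Cramér–Rao bound.

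Output approximation with feedback was studied for known channels in [9], and our obstruction resembles the limit on sample amplification [10]. We use the integration by parts behind the van Trees inequality [11] and a stochastic approximation recursion [12]. Keeping a transmitter variable independent of past outputs is the principle of posterior matching [13]. A Brownian prototype of the cancellation that we exploit appears in [14].

*Organization.* Section II gives the model. Section III states and proves the results. Section IV gives examples, and Section V concludes.

*Notations.* Logarithms are natural. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Jacobian and gradient in the state are $\partial$ and $\nabla$. The vector $e_y$ is the unit vector at $y$. Multiplication and division by $\sqrt Q$ act row by row.

## II. System Model

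Let $\mathcal X$ be the finite set of inputs allowed by the peak cost constraint. Let $\mathcal Y$ be the output alphabet, with $m=|\mathcal Y|$. The state $S\in\Theta$ is constant over a block of $L$ slots and i.i.d. across blocks. Given $S=\theta$, the channel is memoryless with law $W_\theta(y|x)$, capacity $C(\theta)$ and capacity-achieving output law $Q_\theta$.

**Definition 1.** An encoder chooses each input from the message and all past outputs. Let $C_L$ be the supremum of rates with vanishing error probability, as the number of blocks grows, when the decoder knows the states. Let $C'_L$ be the same supremum when it does not. The benchmark with the state known at both ends is $C_\infty=\mathbb E\,C(S)$.

The state space is a finite disjoint union of components $\Theta_j$. Each is a compact convex subset of $\mathbb R^{k_j}$ with nonempty interior, or a point if $k_j=0$. For example, $j$ may be a beam direction and $\theta\in\Theta_j$ a vector of gains. The state has a positive $C^1$ density $\pi$ on each component.

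**Definition 2.** The channel is *regular* if each component has a set $\mathcal X_j\subseteq\mathcal X$ such that the following hold for all $\theta\in\Theta_j$.

* **(A1)** $W_\theta(y|x)$ is positive and smooth on a neighborhood of $\Theta_j$.
* **(A2)** The rows $W_\theta(\cdot|x)$, $x\in\mathcal X_j$, are linearly independent, and a capacity-achieving input law $P_\theta$ has support $\mathcal X_j$. Every other input either duplicates a fixed member of $\mathcal X_j$ throughout $\Theta_j$, or is *inactive*, meaning $D(W_\theta(\cdot|x)\|Q_\theta)<C(\theta)$ throughout $\Theta_j$.
* **(A3)** Every other state $\theta'\in\Theta$ has $W_{\theta'}(\cdot|x)\ne W_\theta(\cdot|x)$ for some $x\in\mathcal X_j$. The Fisher information $J(\theta)$ defined below is positive definite.

By (A2) and the implicit function theorem, $P_\theta$ and $Q_\theta=P_\theta W_\theta$ extend smoothly to a neighborhood of each component. For $(X,Y)\sim P_\theta\times W_\theta$, put $\xi=\nabla\log W_\theta(Y|X)$ and $\mathbf y=(e_Y-Q_\theta)/\sqrt{Q_\theta}$. The covariance of $\mathbf y$ is the projector onto the orthogonal complement of $\sqrt{Q_\theta}$. Define

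$$
J=\mathbb E[\xi\xi^T],\qquad B_0=\mathbb E[\mathbf y\xi^T],\qquad B=\frac{\partial Q_\theta}{\sqrt{Q_\theta}},\qquad J_Q=B^TB .
$$

Thus $B_0$ is the sensitivity of the output when the input law is held fixed, and $B$ is its sensitivity when the input law is kept optimal. The transmitter can move the output within

$$
\mathcal E=\operatorname{span}\Big\{\big(W_\theta(\cdot|x)-W_\theta(\cdot|x')\big)/\sqrt{Q_\theta}:\ x,x'\in\mathcal X_j\Big\}.
$$

Let $\Pi$ be the orthogonal projector onto $\mathcal E$. We write $k$ for the dimension of the component at hand.

## III. Main Results

Define, with $E$ ranging over $m\times k$ matrices,

$$
\kappa(\theta)=\tfrac12\min\big\{\|E\|_F^2:\ \Pi E=E,\ \|BJ^{-1/2}-E\|\le1\big\}. \tag{1}
$$

**Theorem 1.** *For every regular channel, as $L\to\infty$,*

$$
C_L=C_\infty-\big(\mathbb E\,\kappa(S)+o(1)\big)\frac{\log L}{L}.
$$

*If $J_Q\prec J$ on $\Theta$, then $C_L=C_\infty-O(1/L)$.*

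**Theorem 2.** *Suppose the channel is regular and the rank $\nu$ of $J_Q$ is constant on a neighborhood of each component. Then*

$$
C'_L=C_\infty-\Big(\mathbb E\Big[\kappa+\frac{k-\nu}{2}\Big]+o(1)\Big)\frac{\log L}{L}.
$$

By (1) and continuity, $\mathbb E\kappa=0$ exactly when $J_Q\preceq J$ on $\Theta$. If $|\mathcal X_j|=m$, then $\mathcal E$ contains the columns of $B$. The minimum in (1) then clips singular values at one, so

$$
\kappa=\tfrac12\sum_i\Big(\sqrt{\lambda_i(J^{-1}J_Q)}-1\Big)_+^2 . \tag{2}
$$

For comparison, using the input law $P_v$ on $W_\theta$ loses $\frac12|(B-B_0)(v-\theta)|^2+O(|v-\theta|^3)$ in mutual information. With Cramér–Rao covariance $J^{-1}/t$, these losses sum to about $\kappa_0\log L$, where

$$
\kappa_0=\tfrac12\|(B-B_0)J^{-1/2}\|_F^2 .
$$

The columns of $B-B_0$ lie in $\mathcal E$, and $B_0^TB_0=\operatorname{Cov}(\mathbb E[\xi|Y])\preceq J$. Hence (1) is feasible and $\kappa\le\kappa_0$.

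The proofs share three tools: a loss identity, a dual form of (1), and a weighted histogram.

A randomized feedback policy for one block is a random code tree $T$ independent of $S$. By [2, Theorem 2], $LC_L=\max I(T;Y^L|S)$ and $LC'_L=\max I(T;Y^L)$. Let $q_t$ be the law of $Y_t$ given $(S,Y^{t-1})$. Put $g_\theta(x)=C(\theta)-D(W_\theta(\cdot|x)\|Q_\theta)\ge0$.

**Lemma 1.** *The loss $\Delta=LC_\infty-I(T;Y^L|S)$ of a policy equals*

$$
\Delta=\sum_{t=1}^L\mathbb E\big[D(q_t\|Q_S)+g_S(X_t)\big]. \tag{3}
$$

*Proof.* We have $I(T;Y^L|S)=\sum_t\mathbb E\log[W_S(Y_t|X_t)/q_t(Y_t)]$. Insert $Q_S(Y_t)$ in each ratio. ∎

For an $m\times m$ matrix $\Lambda\succeq0$, define

$$
N=\Pi\Lambda,\quad A=(I+N)^{-1}B,\quad Z=AJ^{-1}A^T,\quad \Xi=N^TN+\Lambda,
$$

and $f(\Lambda)=\operatorname{tr}(\Xi Z)-\operatorname{tr}\Lambda$. Note that $\Lambda N=N^TN$. The columns of $A=B-NA$ are orthogonal to $\sqrt Q$.

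**Lemma 2.** *For each $\varepsilon\in(0,1)$ there is a smooth $\Lambda_\varepsilon(\theta)\succ0$ for which*

$$
Z\preceq(1+\varepsilon)I,\qquad \|N\|_F^2-\varepsilon m\le f(\Lambda_\varepsilon)\le2\kappa .
$$

*Moreover, $f(\Lambda_\varepsilon)\to2\kappa$ pointwise as $\varepsilon\to0$.*

*Proof.* With $F=BJ^{-1/2}$, the Lagrangian for $2\kappa$ is

$$
\|E\|_F^2+\operatorname{tr}\Lambda\big((F-E)(F-E)^T-I\big).
$$

Its minimizer over $\Pi E=E$ solves $E=N(F-E)$, and its minimum is $f(\Lambda)$. So $f$ is concave, with gradient $Z-I$. The primal problem is convex and its objective has compact sublevel sets. There is therefore no duality gap, and $\sup f=2\kappa$.

Let $\Lambda_\varepsilon$ maximize $f(\Lambda)-\varepsilon(\operatorname{tr}\Lambda-\log\det\Lambda)$. The penalty is nonnegative and coercive, with positive definite Hessian. Hence the maximizer exists, is unique, and is smooth in $\theta$. Comparison with any fixed $\Lambda\succ0$ gives $f(\Lambda_\varepsilon)\to2\kappa$. Stationarity reads $Z=(1+\varepsilon)I-\varepsilon\Lambda^{-1}$. Substitution gives

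$$
f=(1+\varepsilon)\|N\|_F^2+\varepsilon\operatorname{tr}\big(\Lambda(I-\Pi)\big)-\varepsilon m .\qquad∎
$$

For a candidate state $v$, put $\mathbf y_t(v)=(e_{Y_t}-Q_v)/\sqrt{Q_v}$. Given a starting time $t_0$, define the weighted histogram $z_t(v)$ by

$$
z_{t_0}=0,\qquad t\,z_{t+1}=(t-1)z_t+\mathbf y_t-Nz_t, \tag{4}
$$

with $N=N(v)$. Then $z_t=\sum_{t_0\le s<t}K_{t,s}(e_{Y_s}-Q_v)$, where

$$
K_{t,s}=\frac1s\prod_{s<i<t}\Big(I-\frac{I+N}{i}\Big)\operatorname{diag}(Q_v)^{-1/2}.
$$

The matrix $N$ is self-adjoint and nonnegative in the inner product defined by $\Lambda_\varepsilon$. So the product has norm $O(s/t)$, and the product rule gives $\|\partial^iK_{t,s}\|=O(t^{-1}\log^it)$ for $0\le i\le3$. Telescoping gives $\sum_sK_{t,s}\partial Q_v=A+O(t_0/t)$. Therefore

$$
\partial z_t=-A+O(t_0/t)+\sum_{t_0\le s<t}(\partial K_{t,s})(e_{Y_s}-Q_v). \tag{5}
$$

Implicit constants may depend on $\varepsilon$ unless stated otherwise.

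### A. Converse

Put $\ell=\log L$. It suffices to consider policies with $\Delta=O(\ell)$. Fix $\Lambda=\Lambda_\varepsilon$ and a smooth $\chi:\Theta\to[0,1]$ that vanishes near the boundary of each component. Write $\mathbb E_\chi[\cdot]=\mathbb E[\chi(S)\,\cdot\,]$. Take $t_0=\lceil\ell^{20}\rceil$ and evaluate everything at $v=S$.

Let $u_t=(q_t-Q_S)/\sqrt{Q_S}$, which is the mean of $\mathbf y_t$ given $(S,Y^{t-1})$. Let $\iota_t$ be the probability, given $(S,Y^{t-1})$, that $X_t$ is inactive. Lemma 1, Pinsker's inequality and (A2) give

$$
\sum_{t\le L}\mathbb E(|u_t|^2+\iota_t)=O(\ell),\qquad u_t-\Pi u_t=O(\iota_t). \tag{6}
$$

Split $\mathbf y_s$ into $u_s$ and a martingale difference. For any matrices $K_s$ of norm $O(1/t)$ that depend only on $S$, we obtain

$$
\mathbb E\Big|\sum_{s<t}K_s\mathbf y_s\Big|^2=O(\ell/t). \tag{7}
$$

In particular, by (5),

$$
\mathbb E|z_t|^2=O(\ell/t),\qquad \mathbb E\|\partial z_t+A\|=O(\ell^{3/2}t^{-1/2}+t_0/t). \tag{8}
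$$

To discard large deviations, let $b_t=\frac{t-1}{2}z_t^T\Lambda z_t$ and $w_t=\varphi'(b_t)$. Here $\varphi(0)=0$, and $\varphi'$ equals one on $[0,\ell^5]$, falls linearly to zero at $2\ell^5$, and vanishes afterwards. Thus $\varphi$ is concave. Also, $w_t>0$ implies $|z_t|=O(\ell^{5/2}t^{-1/2})$, and $\mathbb P(w_t<1)=O(\ell^{-4})$.

**Lemma 3.** *Uniformly in $t_0\le t\le L$,*

$$
t\,\mathbb E_\chi[w_tz_t^T\Xi z_t]\ge\mathbb E_\chi\operatorname{tr}(\Xi Z)-o(1)-O(t_0/t).
$$

*Proof.* Let $\sigma_t=\sum_{s<t}\nabla\log W_S(Y_s|X_s)$ be the score of $(X^{t-1},Y^{t-1})$, and let $a=AJ^{-1}\sigma_t/t$. Since $\Xi\succeq0$ and $0\le w_t\le1$,

$$
w_tz_t^T\Xi z_t\ge2w_tz_t^T\Xi a-a^T\Xi a. \tag{9}
$$

Given $S$, the score is a martingale with bounded increments, so $\mathbb E|\sigma_t|^4=O(t^2)$. After merging duplicate inputs, linear independence shows that the law of $X_s$ given $(S,Y^{s-1})$ is $P_S+O(|u_s|+\iota_s)$. By (6), $\mathbb E[\sigma_t\sigma_t^T|S]$ differs from $tJ$ by $O(\sqrt{t\ell})$ in mean. Hence

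$$
t\,\mathbb E_\chi[a^T\Xi a]=\mathbb E_\chi\operatorname{tr}(\Xi Z)+o(1).
$$

Next, integrate by parts in the state with the vector field $\chi\pi J^{-1}A^T\Xi z_t$. There is no boundary term, so

$$
t\,\mathbb E_\chi[z_t^T\Xi a]=-\mathbb E_\chi\operatorname{tr}(J^{-1}A^T\Xi\,\partial z_t)+O(\mathbb E|z_t|).
$$

By (8), this is $\mathbb E_\chi\operatorname{tr}(\Xi Z)+o(1)+O(t_0/t)$. By Hölder's inequality, inserting $w_t$ changes it by at most a constant times

$$
(\mathbb E|z_t|^2)^{1/2}(\mathbb E|\sigma_t|^4)^{1/4}\,\mathbb P(w_t<1)^{1/4}=O(\ell^{-1/2}).
$$

Substitute these estimates into (9). ∎

*Proof of the converse in Theorem 1.* From (4),

$$
b_{t+1}-b_t=\Big(1-\frac1t\Big)\Big(z_t^T\Lambda\mathbf y_t-|Nz_t|^2-\tfrac12z_t^T\Lambda z_t\Big)+\frac{|\Lambda^{1/2}(\mathbf y_t-Nz_t)|^2}{2t}.
$$

On $\{w_t>0\}$, (6) shows that its mean given $(S,Y^{t-1})$ is at most

$$
\langle Nz_t,u_t\rangle-\tfrac12|Nz_t|^2-\tfrac12z_t^T\Xi z_t+\frac{\operatorname{tr}\Lambda}{2t}+O\Big(|z_t|\iota_t+\frac{|z_t|+|u_t|}{t}\Big).
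$$

Multiply by $w_t$ and sum over $t_0\le t\le L$. The error terms have total expectation $o(1)$. Concavity gives $\sum_tw_t(b_{t+1}-b_t)\ge\varphi(b_{L+1})\ge0$. Put $\gamma_t=\chi w_tNz_t$. Using $(\chi w_t)^2\le\chi w_t$ and then Lemma 3,

$$
\begin{aligned}
\sum_t\mathbb E\big[\langle\gamma_t,u_t\rangle-\tfrac12|\gamma_t|^2\big]
&\ge\tfrac12\sum_t\mathbb E_\chi\Big[w_tz_t^T\Xi z_t-\frac{\operatorname{tr}\Lambda}{t}\Big]-o(1)\\
&\ge\tfrac12\ell\,\mathbb E_\chi f(\Lambda_\varepsilon)-o(\ell).
\end{aligned}\tag{10}
$$

The variational formula for relative entropy gives

$$
D(q_t\|Q_S)\ge\langle\gamma_t,u_t\rangle-\log\mathbb E_{Q_S}e^{\langle\gamma_t,\mathbf y\rangle}\ge\langle\gamma_t,u_t\rangle-\tfrac12|\gamma_t|^2-O(|\gamma_t|^3). \tag{11}
$$

Here $\sum_t|\gamma_t|^3=O(\ell^{15/2}t_0^{-1/2})=o(1)$. Therefore $\liminf\Delta/\ell\ge\frac12\mathbb E_\chi f(\Lambda_\varepsilon)$. Let $\chi\uparrow1$ and then $\varepsilon\to0$. Lemma 2 and bounded convergence give $\liminf\Delta/\ell\ge\mathbb E\kappa$. ∎

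### B. Achievability

In general, take $\Lambda=\Lambda_\varepsilon$ and $\rho=1-\varepsilon$. For the last assertion of Theorem 1, take $N=0$, $A=B$ and $\rho=1$. In both cases

$$
G=J-\rho^2A^TA\succ0 .
$$

Indeed, in the first case Lemma 2 gives $A^TA\preceq(1+\varepsilon)J$, so $G\succeq\varepsilon J$.

Choose a small constant $r>0$ and then a large constant $t_0$. Let $\tau(z)=\psi(z)z$, where $\psi$ is smooth, takes values in $[0,1]$, equals one near zero, and vanishes for $|z|\ge r$. For a candidate state $v$ near $\Theta_j$, the target output law is

$$
R_t(v)=Q_v+\sqrt{Q_v}\,N(v)\,\tau(z_t(v)).
$$

The range of $N$ lies in $\mathcal E$. So for small $r$ there is a unique law $p_t(\cdot;v)$ on $\mathcal X_j$ with $p_tW_v=R_t(v)$, and its entries are bounded away from zero. Define the update

$$
\zeta_t(v)=G(v)^{-1}\Big[\nabla\log W_v(Y_t|X_t)-\rho A(v)^T\frac{e_{Y_t}-R_t(v)}{\sqrt{Q_v}}\Big]. \tag{12}
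$$

The first three derivatives of $R_t$, $p_t$ and $\zeta_t$ in $v$ are $O(\log^3t)$. When $N=0$ and $\rho=1$, the bracket in (12) is the gradient of the information density $\log(W_v/Q_v)$. Maximum likelihood would use only $\log W_v$.

As a safeguard, let $\bar\theta_t$ minimize

$$
\sum_x\Big|\sum_{s<t}\mathbb 1\{X_s=x\}\big(e_{Y_s}-W_v(\cdot|x)\big)\Big| \tag{13}
$$

over $v\in\Theta$. Distinct components are regarded as infinitely far apart.

> **Algorithm 1 (JCAS scheme for one block)**
>
> **Initialization:** Send arbitrary inputs before time $t_0$. Draw $V_{t_0}$ uniformly from the ball of radius $r^2$ about $\bar\theta_{t_0}$.
>
> **Recursions:** For $t=t_0,\dots,L$:
> 1. Send $X_t\sim p_t(\cdot;V_t)$ and observe $Y_t$.
> 2. Set $V_{t+1}=V_t+\zeta_t(V_t)/t$.
> 3. If $|V_{t+1}-\bar\theta_{t+1}|>r$, *reset* by redrawing $V_{t+1}$ uniformly from the ball of radius $r^2$ about $\bar\theta_{t+1}$.

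The random choices define the law of the code tree. The algorithm uses neither $\pi$ nor advance knowledge of $L$.

Fix $S=\theta$ and put $d_t=V_t-\theta$. Matrices without an argument are evaluated at $\theta$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $t$, uniformly in $\theta$. We write $\tilde O(t^{-a})$ for a variable that is at most $t^{-a+\delta}$ w.o.p. for every $\delta>0$. The variables below are polynomially bounded, so such bounds pass to their moments. In moments, we set $d_t=0$ when $V_t$ is in a wrong component.

**Lemma 4.** *W.o.p., $V_t$ lies in the correct component and is not reset. The quantities $d_t$, $z_t(\theta)$ and $\partial z_t(\theta)+A$ are $\tilde O(t^{-1/2})$. For some $c>0$,*

$$
\mathbb E[d_td_t^T]=G^{-1}/t+O(t^{-1-c}). \tag{14}
$$

*Proof.* *The safeguard.* By Azuma's inequality, w.o.p. the criterion (13) at $\theta$ is at most $s^{2/3}$ at all times $s\in[\sqrt t,t]$. Let $n_s(x)$ count the uses of $x$ before time $s$. Then

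$$
n_s(x)\,|W_{\bar\theta_s}(\cdot|x)-W_\theta(\cdot|x)|\le2s^{2/3}.
$$

If $\bar\theta_s$ lies in a wrong component $j$, (A3) and compactness force $n_s(x)=O(t^{2/3})$ for some $x\in\mathcal X_j$. Each slot that selects $j$ uses every such $x$ with probability bounded below. By Azuma's inequality again, wrong components are selected only $O(t^{2/3})$ times. So each input in the correct set is used a positive fraction of the time. By (A3), $|\bar\theta_t-\theta|\le r^2$ w.o.p.

*The recursion.* Put $\Psi=J-\rho A^TB_0$. Given the transmitter's past, Taylor expansion shows that $\zeta_t(V_t)$ has mean

$$
-G^{-1}\Psi d_t+O\big(|d_t|^2+|d_t|\,|\tau(z_t(V_t))|\big). \tag{15}
$$

Direct calculation gives

$$
\Psi+\Psi^T-G=\Gamma,\qquad \Gamma:=\operatorname{Cov}(\xi-\rho A^T\mathbf y). \tag{16}
$$

Since $G\succ0$, the variance of $\xi$ exceeds that of $\rho A^T\mathbf y$ in every direction, so $\Gamma\succ0$. Thus, in the norm defined by $G$, the matrix $I-G^{-1}\Psi/s$ has norm at most $1-\mu/s$ for some $\mu>\frac12$ and all $s\ge t_0$.

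Let $d^\circ_s$ solve the linear recursion with these matrices, started at zero and never reset. Its noise is the centered update divided by $s$, taken as zero in wrong components. Azuma's inequality gives $d^\circ_s=\tilde O(s^{-1/2})$. W.o.p., $|d_s|\le2r$ for all $s\in[t^\delta,t]$, so the remainder in (15) is $O(r|d_s|)$. For small $r$, the difference $d_s-d^\circ_s$ therefore contracts by $1-\frac1{2s}$, with forcing $O(|d^\circ_s|/s)$. On every interval $[s,s']\subseteq[t^\delta,t]$ without a reset, this gives

$$
|d_{s'}|\le c_1(s/s')^{1/2}|d_s|+O\big((s')^{-1/2+\delta}\big),
$$

with $c_1$ independent of $r$. The bound also covers the tentative value in Step 2.

After a reset in $[t^\delta,t]$, the error stays below $2c_1r^2+o(1)<r/2$, so no second reset occurs. If there is no reset in $[t^\delta,t^{2\delta}]$, the error is $o(1)$ afterwards, and again none occurs. Hence w.o.p. there is no reset in $(t^{2\delta},t]$, and $d_t=\tilde O(t^{-1/2})$.

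*The histogram.* Given the transmitter's past, $\mathbf y_t(\theta)$ has mean $N\tau(z_t)+\tilde O(t^{-1/2})$. So (4) has transition matrix $I-(I+(1-\psi(z_t))N)/t$. Its norm is at most $1-1/t$ in the $\Lambda$-norm, or in any norm if $N=0$. Subtract the running average of the centered noise, which is $\tilde O(t^{-1/2})$. The remaining forcing is $\tilde O(t^{-3/2})$, so $z_t=\tilde O(t^{-1/2})$. Now (5) and Azuma's inequality give the bound on $\partial z_t+A$.

*The covariance.* It follows that $\Sigma_t=\mathbb E[d_td_t^T]$ satisfies

$$
\Sigma_{t+1}=\Big(I-\frac{G^{-1}\Psi}{t}\Big)\Sigma_t\Big(I-\frac{G^{-1}\Psi}{t}\Big)^T+\frac{G^{-1}\Gamma G^{-1}}{t^2}+O(t^{-5/2+\delta}).
$$

By (16), $G^{-1}/t$ satisfies the same recursion. The difference contracts by $(1-\mu/t)^2$ with $2\mu>1$, which proves (14). ∎

Lemma 4 implies that, for $v$ between $\theta$ and $V_t$,

$$
p_t(\cdot;v)=P_\theta+\tilde O(t^{-1/2}),\qquad \frac{\partial R_t(v)}{\sqrt{Q_\theta}}=A+\tilde O(t^{-1/2}), \tag{17}
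$$

because $B-NA=A$. Let $\mathbf R$ be the law of the output sequence with conditionals $R_t(\theta)$, taken as $Q_\theta$ before $t_0$. The next lemma shows that the estimation error is almost invisible in the outputs.

**Lemma 5.** *Uniformly in $\theta$,*

$$
D(P_{Y^L|\theta}\|\mathbf R)\le\tfrac12(1-\rho)^2\operatorname{tr}(G^{-1}A^TA)\log L+O(1).
$$

*Proof.* Let $\mu_t$ be the joint density of $(Y^{t-1},V_t)$, and put $\Phi_t=\mathbb E\log[\mu_t(Y^{t-1},V_t)/\mathbf R(Y^{t-1})]$. By (14) and the Gaussian bound on differential entropy,

$$
D(P_{Y^{t-1}|\theta}\|\mathbf R)=\Phi_t+h(V_t|Y^{t-1})\le\Phi_t-\tfrac k2\log t+O(1). \tag{18}
$$

We bound the growth of $\Phi_t$ by reversing one step. Abbreviate $(X,Y,V,V')=(X_t,Y_t,V_t,V_{t+1})$, and define the backward channel

$$
\beta(x|y,v)=p_t(x;v)W_v(y|x)/R_t(y;v).
$$

For large $t_0$, the map $v\mapsto v+\zeta_t(v)/t$ is injective for each $(x,y)$. Without a reset, the density of $(Y^t,V',X)$ is therefore at most

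$$
\frac{\mu_t(Y^{t-1},V)\,p_t(X;V)\,W_\theta(Y|X)}{\det(I+\partial\zeta_t(V)/t)} .
$$

With a reset, the density of $(Y^t,V',X,V)$ is $O(\mu_t(Y^{t-1},V))$.

By nonnegativity of relative entropy, $\mathbb E\log\mu_{t+1}$ is at most the expected logarithm of this joint density divided by any conditional law of the extra variables. Choose the law that declares no reset with probability $1-t^{-2}$ and then draws $X$ from $\beta(\cdot|Y,V')$. Otherwise it draws $(X,V)$ uniformly. A reset contributes at most $O(\log t)$ and has negligible probability. Hence

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t\le{}&\mathbb E\log\frac{W_\theta(Y|X)}{W_V(Y|X)}+\mathbb E\log\frac{R_t(Y;V)}{R_t(Y;\theta)}\\
&+\mathbb E\log\frac{\beta(X|Y,V)}{\beta(X|Y,V')\det(I+\partial\zeta_t(V)/t)}+O(t^{-2}),
\end{aligned}\tag{19}
$$

where $V'$ may now be taken to be the tentative value. We evaluate the three terms given the transmitter's past, each up to $\tilde O(t^{-3/2})$.

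The first term is $\frac12d_t^TJd_t$.

For the second, the conditional law of $Y$ is $R_t(V)-\sqrt{Q_\theta}\,B_0d_t+\tilde O(t^{-1})$. By (17), the term is $\frac12|Ad_t|^2-\langle Ad_t,B_0d_t\rangle$.

The third term is $-t^{-1}\mathbb E[\zeta_t\cdot\nabla\log\beta+\operatorname{div}\zeta_t]$. Within the stated error, this mean may be computed under $W_V$. By (12),

$$
\sum_{x,y}R_t(y;v)\,\beta(x|y,v)\,\zeta_t(v;x,y)=0\qquad\text{for every }v.
$$

Taking the divergence in $v$ turns the third term into $t^{-1}\mathbb E[\zeta_t\cdot\nabla\log R_t]$. By (17), $\nabla\log R_t=A^T\mathbf y_t+\tilde O(t^{-1/2})$. So the term is $t^{-1}\operatorname{tr}G^{-1}(B_0^TA-\rho A^TA)$.

Now average using (14). The terms containing $B_0$ cancel, leaving

$$
\Phi_{t+1}-\Phi_t\le\frac{\operatorname{tr}G^{-1}\big(J+(1-2\rho)A^TA\big)}{2t}+O(t^{-1-c'})
$$

for some $c'>0$. The trace equals $k+(1-\rho)^2\operatorname{tr}(G^{-1}A^TA)$. Sum over $t$ and apply (18). ∎

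*Proof of achievability in Theorem 1.* By Lemma 4, $\sum_t\mathbb Eg_\theta(X_t)=O(1)$. If $N=0$ and $\rho=1$, then $\mathbf R=Q_\theta^{\otimes L}$. Lemmas 1 and 5 give $\Delta=O(1)$, which is the last assertion of the theorem.

In the general case, Lemma 5 bounds the divergence by $k\varepsilon\log L+O(1)$. Write $u_t=N\tau(z_t)+\omega_t$, where $\omega_t=(q_t-R_t(\theta))/\sqrt{Q_\theta}$. The chain rule and Pinsker's inequality give

$$
\sum_t\mathbb E|\omega_t|^2\le c_2\varepsilon\log L+O(1),
$$

with $c_2$ independent of $\varepsilon$. By (4),

$$
(t-1)z_t=\sum_{t_0\le s<t}\big[(\mathbf y_s-u_s)+\omega_s+N(\tau(z_s)-z_s)\big].
$$

The first summands are martingale differences with conditional covariance at most $(1+O(|u_s|))I$. The last vanish w.o.p. For the middle ones, Hardy's inequality gives

$$
\sum_t\Big|\frac1{t-1}\sum_{t_0\le s<t}\omega_s\Big|^2\le4\sum_t|\omega_t|^2 .
$$

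Minkowski's inequality then yields

$$
\Big(\sum_t\mathbb E|u_t|^2\Big)^{1/2}\le\big(\|N\|_F+(1+2\|N\|)\sqrt{c_2\varepsilon}\,\big)\sqrt{\log L}+O(1).
$$

Lemma 4 also gives $\sum_t\mathbb E|u_t|^3=O(1)$. So the loss (3) at $\theta$ is $\frac12\sum_t\mathbb E|u_t|^2+O(1)$. Finally, $\|N\|_F^2\le2\kappa+\varepsilon m$, which is bounded uniformly in $\varepsilon$ and $\theta$. Average over $\theta$, let $L\to\infty$, and then let $\varepsilon\to0$. ∎

### C. Capacity without CSIR

*Proof of Theorem 2.* Write $X=X^L$ and $Y=Y^L$. The tree $T$ is independent of $S$, and the likelihood depends on $(T,Y)$ only through $(X,Y)$. Hence

$$
\Delta':=LC_\infty-I(T;Y)=\Delta+I(S;X|Y). \tag{20}
$$

Again we need only consider policies with $\Delta=O(\ell)$.

Let $S^\sharp$ and $Q^\sharp$ quantize $S$ and $Q_S$ at resolution $L^{-1/2}$. By the constant rank theorem, each component is covered by finitely many charts in which $Q_S$ is an embedding of the first $\nu$ coordinates. Since $\pi$ is bounded,

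$$
H(Q^\sharp)\ge\tfrac12\mathbb E[\nu]\ell-O(1),\qquad H(S^\sharp|Q_S)\ge\tfrac12\mathbb E[k-\nu]\ell-O(1).
$$

By (7), the output histogram estimates $Q_S$ with mean square error $O(\ell/L)$. By (6), each input of the correct $\mathcal X_j$, counted with its duplicates, is used a positive fraction of the time with probability tending to one. By (A3), the data $(X,Y)$ and the component index then estimate $S$ to order $L^{-1/2}$ in probability. Fano's inequality for lists gives

$$
H(Q^\sharp|Y)=o(\ell),\qquad H(S^\sharp|X,Y)=o(\ell).
$$

For achievability, two states in one quantization cell induce laws of $(X,Y)$ at divergence $O(1)$. So $I(S;X,Y)\le H(S^\sharp)+O(1)\le\frac12\mathbb E[k]\ell+O(1)$. Also $I(S;Y)\ge H(Q^\sharp)-o(\ell)$. Subtract these bounds and use Algorithm 1 in (20).

For the converse, let $S^\flat\in\Theta$ quantize $S$ at resolution $L^{-\delta}$, and put $U=(Q_S,S^\flat)$. Let $q_t^U$ be the law of $Y_t$ given $(U,Y^{t-1})$. By (3),

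$$
\Delta\ge I(S;Y|U)+\sum_t\mathbb ED(q_t^U\|Q_S).
$$

Define $z_t^\flat$ and $\gamma_t^\flat$ as in Section III-A, but with $\Lambda$, $\Pi$ and $\chi$ evaluated at $S^\flat$. They are functions of $(U,Y^{t-1})$. Because $b\varphi''(b)$ is bounded,

$$
|\gamma_t^\flat-\gamma_t|=O\big(|z_t^\flat-z_t|+L^{-\delta}|z_t|\big).
$$

By (7), $\mathbb E|\gamma_t^\flat-\gamma_t|^2=O(L^{-2\delta}\ell^3/t)$. So (10) also holds with $\gamma_t^\flat$. Apply (11) to $q_t^U$ and $\gamma_t^\flat$, noting that $\mathbb E\langle\gamma_t^\flat,\mathbf y_t\rangle=\mathbb E\langle\gamma_t^\flat,u_t\rangle$. As before,

$$
\sum_t\mathbb ED(q_t^U\|Q_S)\ge(\mathbb E\kappa-o(1))\ell .
$$

The remaining terms of (20) satisfy

$$
\begin{aligned}
I(S;Y|U)+I(S;X|Y)&\ge I(S;X,Y|U)\\
&\ge H(S^\sharp|Q_S)-H(S^\flat)-H(S^\sharp|X,Y)\\
&\ge\big(\tfrac12\mathbb E[k-\nu]-\delta\,\mathbb E[k]-o(1)\big)\ell .
\end{aligned}
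$$

Let $\delta\to0$. ∎

## IV. Numerical Examples

### A. Beam pointing with an unknown gain

Add noise to the BBP channel of [1], with a fixed number of directions and any peak cost of at least one. The output is one with a known probability $a>0$ if the beam misses the user. If it hits, this probability is an unknown $\theta$ in a compact subinterval of $(a,1)$. Each direction $j$ is a component, and $\mathcal X_j$ consists of silence and the single beam $j$. The channel is regular.

Let $P$ be the optimal probability of sending the beam, and let $Q=a+P(\theta-a)$. The optimality condition gives

$$
\frac{d}{d\theta}\operatorname{logit}Q=\frac{\operatorname{logit}\theta-\operatorname{logit}Q}{\theta-a}.
$$

Using $\log x\le(x-1)/\sqrt x$ for $x\ge1$,

$$
\frac{J_Q}{J}=\frac{Q(1-Q)\,\theta(1-\theta)\,(\operatorname{logit}\theta-\operatorname{logit}Q)^2}{P(\theta-a)^2}\le\frac{(1-P)^2}{P}.
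$$

So if $P\ge0.382$ throughout the interval, learning both direction and gain costs $O(1)$ nats per block with CSIR. Since $k=\nu=1$, it costs $o(\log L)$ even without CSIR. In contrast, $\kappa_0>0$ wherever $dP/d\theta\ne0$.

### B. An unknown channel matrix

Let the state be an entire $4\times4$ channel matrix, so $k=12$. Let it range over a small ball about hard-decision QPSK, that is, two independent binary symmetric channels with crossover probability $p$.

At the center, differentiate the conditions $D(W(\cdot|x)\|Q)=C$. This gives

$$
\sum_yW(y|x)\,d\log Q(y)=\sum_y dW(y|x)\log\frac{W(y|x)}{Q(y)}-dC .
$$

Hence the nonzero eigenvalues of $J^{-1}J_Q$ are $\lambda_i=\upsilon/s_i^2$. Here $\upsilon=2p(1-p)\log^2\frac{1-p}{p}$ is the channel dispersion. The numbers $s_1=s_2=1-2p$ and $s_3=(1-2p)^2$ are the nontrivial singular values of $W$. The table compares (2) with the Cramér–Rao coefficient at the center.

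| $p$ | $\lambda_1=\lambda_2$ | $\lambda_3$ | $\kappa$ | $\kappa_0$ |
|---|---|---|---|---|
| 0.02 | 0.64 | 0.70 | 0 | 0.51 |
| 0.05 | 1.02 | 1.26 | 0.007 | 0.76 |
| 0.10 | 1.36 | 2.12 | 0.13 | 1.10 |
| 0.20 | 1.71 | 4.75 | 0.79 | 2.20 |

## V. Conclusion

For regular finite-alphabet channels with block memory, output feedback and CSIR, we determined the capacity up to $o(\log L)$ nats per block. Under a constant-rank condition, we did the same without CSIR. With CSIR, the logarithmic term vanishes exactly when the ideal output carries no more Fisher information about the state than the transmitter collects. This makes precise, for a broad class of noisy channels, the observation of [1] that optimal communication need not identify the state.

The expansions hold for fixed alphabets as $L\to\infty$. They do not cover noisy feedback, continuous alphabets, or an optimal input set that changes inside a component. We also leave open whether the loss is bounded in the boundary case, where $J_Q\preceq J$ but the inequality is not strict.
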